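# A short convergence proof for quasi-variational inclusions and fixed point problems of pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the strong convergence theorem of Yao, Agarwal and Liou for a quasi-variational inclusion and a Lipschitzian pseudocontraction with a common solution in a Hilbert space. The proof needs no preliminary bound on the iterates, no distinction of cases and no lemma on real sequences. Under the original step-size conditions, it applies to the original iteration whenever that is defined, and to a projected version which is always defined. The Lipschitz constant $\rho$ of the viscosity term is assumed to be smaller than the strong monotonicity constant $\varsigma$, whereas the original argument uses $\rho<\varsigma/2$. An example shows that $\rho<\varsigma$ cannot be relaxed, so the hypothesis printed as $\rho<\max\{1,\varsigma/2\}$ has to be corrected.

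**MSC:** 47H05; 47H09; 47J25; 49J40

**Keywords:** quasi-variational inclusion; pseudocontraction; maximal monotone operator; viscosity approximation; strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $A:C\to H$ and $B:H\to 2^H$, the quasi-variational inclusion asks for a point $u\in C$ with

$$0\in Au+Bu. \tag{1.1}$$

We write $(A+B)^{-1}(0)$ for its solution set. When $B$ is the subdifferential of a proper, convex, lower semicontinuous function, (1.1) is a mixed variational inequality. For the indicator function $\delta_C$ one recovers the inequality of Hartman and Stampacchia [1].

One may ask in addition that $u$ be fixed by a mapping $T:C\to C$. The classical fixed point iterations are those of Mann [2] and, for Lipschitzian pseudocontractions, Ishikawa [3]. Takahashi *et al.* [4] obtained a strongly convergent method for the combined problem with nonexpansive $T$. Yao, Agarwal and Liou [5] treated pseudocontractive $T$. Their scheme joins a forward-backward step, an Ishikawa step, and a step of viscosity [6] and hybrid steepest descent [7] type:

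$$\begin{cases} z_n=J_\lambda^B(I-\lambda A)x_n,\\ y_n=\nu z_n+(1-\nu)T\big((1-\zeta)z_n+\zeta Tz_n\big),\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_nf(x_n)+(I-\beta_nF)y_n\big). \end{cases} \tag{1.2}$$

Here $\alpha_n,\beta_n\in[0,1]$ and $J_\lambda^B=(I+\lambda B)^{-1}$.

**Theorem 1.1** ([5, Theorem 3.2]) *Assume that $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with $\operatorname{dom}(B)\subset C$, and $T:C\to C$ is an $L_2$-Lipschitzian pseudocontraction, $L_2>1$. Assume that $F:C\to H$ is $L_1$-Lipschitzian and $\varsigma$-strongly monotone, and that $f:C\to C$ is a $\rho$-contraction with $\rho<\varsigma/2$. Let $\Gamma:=\operatorname{Fix}(T)\cap(A+B)^{-1}(0)$ be nonempty, and let*

- (C1) $\alpha_n\in[a,b]\subset(0,1)$;
- (C2) $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$;
- (C3) $0<\lambda<2\alpha$ *and* $0<1-\nu\le\zeta<\dfrac1{\sqrt{1+L_2^2}+1}$.

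*Then every sequence $\{x_n\}\subset C$ satisfying (1.2) converges strongly to the point $u=P_\Gamma(I-F+f)u$.*

This statement differs from the printed one in two places.

(1) The condition on $\rho$ is printed in [5] as $\rho<\max\{1,\varsigma/2\}$, which every contraction satisfies. The proof there uses $\rho<\varsigma/2$; see [5, (3.30)]. We prove the conclusion for all $\rho<\varsigma$. For each remaining pair of constants allowed by the printed condition, namely $\varsigma\le\rho<1$, Example 3.4 gives a counterexample.

(2) The requirement $\{x_n\}\subset C$ is implicit in [5]. It is needed for $Ax_n$ and $f(x_n)$ to exist, but (1.2) does not guarantee it. We therefore insert a projection onto $C$, which changes nothing when (1.2) is defined; see also Remark 3.3.

The proof in [5] distinguishes two cases, according to whether $\|x_n-u\|$ is eventually nonincreasing, and uses the sequence lemmas of Xu [8] and Maingé [9]. General theorems for quasi-nonexpansive mappings, such as those of Aoyama and Kohsaka [10] and Cegielski [11], cover related schemes, and Aoyama [12] applied a theorem of this kind to Lipschitzian pseudocontractions. Such reductions move the convergence argument into the general theorem. The possible oscillation of $\|x_n-u\|$ can also be handled inside a further sequence lemma, as in Saejung and Yotkaew [13] and, recently, Barros *et al.* [14].

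Closest to our argument is a device from the literature on split feasibility problems; see, for example, Yao *et al.* [15]. There one first proves that the iterates are bounded. One then moves the negative residual term, divided by the step size, into the error term of Xu's lemma, shows that this error has a finite upper limit, and studies a subsequence attaining it.

The aim of this note is a proof without these stages. We keep the division by the step size, and apply it at the indices where a desired one-step estimate fails. At those indices a single inequality, (3.7) below, forces the iterates to be bounded, forces the residuals to vanish, and then gives a contradiction. So the estimate holds for all large $n$, and iterating it proves the theorem. The three facts about the operators which enter are known, and each is proved in a few lines in Section 2.

## 2 Notations and lemmas

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $\operatorname{Fix}(R)$ is the fixed point set of $R$. We say that $R:C\to H$ is

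- *$L$-Lipschitzian* if $\|Rx-Ry\|\le L\|x-y\|$ (*nonexpansive* if $L=1$, an *$L$-contraction* if $L<1$);
- *pseudocontractive* if $\langle (x-Rx)-(y-Ry),x-y\rangle\ge0$;
- *$\varsigma$-strongly monotone*, where $\varsigma>0$, if $\langle Rx-Ry,x-y\rangle\ge\varsigma\|x-y\|^2$;
- *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Rx-Ry,x-y\rangle\ge\alpha\|Rx-Ry\|^2$.

Each inequality is required for all $x,y\in C$. Nonexpansive mappings are pseudocontractive by the Cauchy-Schwarz inequality. An operator $B:H\to2^H$ is *monotone* if $\langle v-w,x-y\rangle\ge0$ whenever $v\in Bx$ and $w\in By$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

Apart from Banach's contraction principle, we use only the following textbook facts [16].

- Bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and closed convex sets are weakly closed.
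- The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. Moreover, $u=P_Kx$ if and only if $u\in K$ and $\langle x-u,p-u\rangle\le0$ for all $p\in K$.
- If $B$ is maximal monotone and $\lambda>0$, then $J_\lambda^B$ is a single-valued mapping of $H$ into $\operatorname{dom}(B)=\{x:Bx\ne\emptyset\}$.

The first lemma is the demiclosedness principle (see [17]), proved by Minty's argument [18].

**Lemma 2.1** *If $R:C\to C$ is a continuous pseudocontraction, then $\operatorname{Fix}(R)$ is closed and convex. If moreover $v_k\in C$, $v_k\rightharpoonup p$ and $v_k-Rv_k\to0$, then $p\in\operatorname{Fix}(R)$.*

*Proof* The set

$$K=\{p\in C:\langle v-Rv,v-p\rangle\ge0\text{ for all }v\in C\}$$

is closed and convex. For $v_k$ and $p$ as in the statement, $p\in C$, and letting $k\to\infty$ in $\langle (v-Rv)-(v_k-Rv_k),v-v_k\rangle\ge0$ gives $p\in K$. Constant sequences show that $\operatorname{Fix}(R)\subset K$.

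Conversely, let $p\in K$. Take $v=p+t(Rp-p)$ with $0<t\le1$, divide by $t$ and let $t\to0$. This gives $-\|p-Rp\|^2\ge0$. Hence $K=\operatorname{Fix}(R)$. □

The second lemma is the usual estimate for a forward-backward step; compare [16, Proposition 26.1].

**Lemma 2.2** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with $\operatorname{dom}(B)\subset C$, and let $0<\lambda<2\alpha$. Then $U=J_\lambda^B(I-\lambda A)$ maps $C$ into $C$, $\operatorname{Fix}(U)=(A+B)^{-1}(0)$, and for $x,x'\in C$,*

$$\|Ux-Ux'\|^2\le\|x-x'\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|(x-Ux)-(x'-Ux')\|^2. \tag{2.1}$$

*In particular, $U$ is nonexpansive.*

*Proof* The equation $z=Ux$ means $x-z-\lambda Ax\in\lambda Bz$, which gives the first two assertions. Put $v=Ux-Ux'$, $e=x-x'-v$ and $q=Ax-Ax'$. Monotonicity of $B$ gives $\langle e-\lambda q,v\rangle\ge0$, so

$$\langle e,v\rangle\ge\lambda\langle q,x-x'-e\rangle\ge\lambda\big(\alpha\|q\|^2-\|q\|\|e\|\big)\ge-\frac{\lambda}{4\alpha}\|e\|^2.$$

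Insert this in $\|x-x'\|^2=\|v\|^2+2\langle e,v\rangle+\|e\|^2$. □

The third lemma is essentially Ishikawa's inequality [3]. We derive it from the monotonicity of $I-T$, as one does for the extragradient method [19]. The residual term in (2.2) is discarded in [5, (3.7)]. Keeping it removes the need to study the fixed points and demiclosedness of the composite mapping.

**Lemma 2.3** *Let $T:C\to C$ be an $L_2$-Lipschitzian pseudocontraction and let $\nu,\zeta$ satisfy* (C3)*, so that $\kappa:=1-2\zeta-\zeta^2L_2^2>0$. Let $p\in\operatorname{Fix}(T)$, $z\in C$ and $y=\nu z+(1-\nu)T((1-\zeta)z+\zeta Tz)$. Then $y\in C$, $\|y-z\|\le\|z-Tz\|$, and*

$$\|y-p\|^2\le\|z-p\|^2-(1-\nu)\zeta\kappa\|z-Tz\|^2. \tag{2.2}$$

*Proof* Put $d=z-Tz$, $w=z-\zeta d$ and $e=z-Tw$, so that $y=z-(1-\nu)e$. Both $w$ and $y$ lie in $C$ by convexity, and

$$\|e-d\|=\|Tz-Tw\|\le\zeta L_2\|d\|.$$

Since $\zeta L_2<1$ and $1-\nu<1/2$, this gives $\|y-z\|\le\|d\|$.

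Pseudocontractivity for the pairs $(z,p)$ and $(w,p)$ reads

$$\langle d,z-p\rangle\ge0,\qquad\langle e-\zeta d,z-p-\zeta d\rangle\ge0.$$

Adding $\zeta$ times the first inequality to the second, we obtain

$$\begin{aligned}2\langle e,z-p\rangle&\ge2\zeta\langle e,d\rangle-2\zeta^2\|d\|^2\\&=\zeta\big(\|e\|^2+(1-2\zeta)\|d\|^2-\|e-d\|^2\big)\ge\zeta\|e\|^2+\zeta\kappa\|d\|^2.\end{aligned}$$

Insert this in $\|y-p\|^2=\|z-p\|^2-2(1-\nu)\langle e,z-p\rangle+(1-\nu)^2\|e\|^2$ and use $1-\nu\le\zeta$. □

## 3 Main results

We now state the iteration in a form which is defined for every starting point.

**Algorithm 3.1** *Take $A$, $B$, $T$ and $F$ as in Theorem 1.1, and let $f:C\to H$ be $\rho$-Lipschitzian. Let $\lambda,\nu,\zeta$ satisfy* (C3) *and let $\alpha_n,\beta_n\in[0,1]$. Starting from $x_0\in C$, compute for $n\ge0$*

$$\begin{cases} z_n=J_\lambda^B(I-\lambda A)x_n,\\ y_n=\nu z_n+(1-\nu)T\big((1-\zeta)z_n+\zeta Tz_n\big),\\ u_n=\beta_nf(x_n)+(I-\beta_nF)y_n,\\ x_{n+1}=P_C\big(\alpha_nx_n+(1-\alpha_n)u_n\big). \end{cases} \tag{3.1}$$

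**Theorem 3.2** *In the setting of Algorithm 3.1, assume that $\Gamma=\operatorname{Fix}(T)\cap(A+B)^{-1}(0)\ne\emptyset$ and*

$$0\le\rho<\varsigma,\qquad\beta_n\to0,\qquad\sum_n(1-\alpha_n)\beta_n=\infty. \tag{3.2}$$

*Then the equation $u=P_\Gamma(I-F+f)u$ has exactly one solution $u$, and $x_n\to u$.*

The hypotheses of Theorem 1.1 imply (3.2), and a sequence in $C$ satisfying (1.2) also satisfies (3.1). Thus Theorem 3.2 contains Theorem 1.1.

*Proof* **The limit point.** By Lemmas 2.1 and 2.2, $\Gamma=\operatorname{Fix}(T)\cap\operatorname{Fix}(U)$ is closed and convex. The mapping $G=F-f$ is $\mu$-strongly monotone and $L$-Lipschitzian, where $\mu=\varsigma-\rho>0$ and $L=L_1+\rho$. For any $t>0$, the equation $u=P_\Gamma(I-tG)u$ is equivalent to

$$u\in\Gamma,\qquad\langle Gu,u-p\rangle\le0\quad\text{for all }p\in\Gamma. \tag{3.3}$$

For small $t$, the mapping $P_\Gamma(I-tG)$ is a contraction of $\Gamma$ with constant $(1-2t\mu+t^2L^2)^{1/2}$. Hence (3.3) has exactly one solution $u$. Taking $t=1$ gives the first assertion.

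**One step of the iteration.** Put

$$s_n=\|x_n-u\|,\qquad\Delta_n=s_n^2-\|y_n-u\|^2.$$

Adding (2.1) with $x'=u$ and (2.2) with $p=u$ gives

$$\Delta_n\ge\Big(1-\frac\lambda{2\alpha}\Big)\|x_n-z_n\|^2+(1-\nu)\zeta\kappa\|z_n-Tz_n\|^2. \tag{3.4}$$

In particular, $\Delta_n\ge0$ and $\|y_n-u\|\le s_n$. We have $u_n=y_n-\beta_ng_n$, where

$$g_n=Fy_n-f(x_n)=(Fy_n-Fu)-\big(f(x_n)-f(u)\big)+Gu.$$

The assumptions on $F$ and $f$ yield

$$\|g_n\|\le Ls_n+\|Gu\|,\qquad\langle g_n,y_n-u\rangle\ge\varsigma(s_n^2-\Delta_n)-\rho s_n^2+\langle Gu,y_n-u\rangle.$$

Expanding $\|(y_n-u)-\beta_ng_n\|^2$, we therefore get

$$\begin{aligned}\|u_n-u\|^2\le{}&(1-2\mu\beta_n)s_n^2-(1-2\varsigma\beta_n)\Delta_n\\&+2\beta_n\langle Gu,u-y_n\rangle+\beta_n^2\big(Ls_n+\|Gu\|\big)^2.\end{aligned} \tag{3.5}$$

**The key estimate.** Fix $\varepsilon>0$. We claim that, for all large $n$,

$$\|u_n-u\|^2\le(1-\mu\beta_n)s_n^2+\mu\beta_n\varepsilon. \tag{3.6}$$

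Suppose that (3.6) fails for all $n$ in an infinite set $N$. For these $n$ we have $\beta_n>0$, since otherwise $u_n=y_n$ and (3.6) holds. Comparing with (3.5) and dividing by $\beta_n$, we find for $n\in N$

$$\mu\varepsilon+\mu s_n^2+\Big(\frac1{\beta_n}-2\varsigma\Big)\Delta_n<2\langle Gu,u-y_n\rangle+\beta_n\big(Ls_n+\|Gu\|\big)^2. \tag{3.7}$$

After removing finitely many indices from $N$, we have $2\varsigma\beta_n<1$ and $4L^2\beta_n\le\mu$ on $N$. The three terms on the left of (3.7) are then nonnegative, so each is smaller than the right side. We use them one at a time.

The second term gives

$$\mu s_n^2\le2\|Gu\|s_n+\frac\mu2s_n^2+2\|Gu\|^2.$$

So $s_n$ is bounded on $N$, and hence so is the right side of (3.7).

The third term now gives $\Delta_n\to0$ along $N$, because $1/\beta_n\to\infty$. By (3.4) and Lemma 2.3,

$$x_n-Ux_n=x_n-z_n\to0,\qquad z_n-Tz_n\to0,\qquad y_n-z_n\to0$$

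along $N$. Along a subsequence of $N$, the bounded sequences $x_n$, $z_n$ and $y_n$ therefore have a common weak limit $p$. Lemma 2.1, applied to $U$ and to $T$, shows that $p\in\Gamma$.

The first term gives, in the limit along this subsequence, $\mu\varepsilon\le2\langle Gu,u-p\rangle$. This contradicts (3.3) and proves the claim.

**Conclusion.** Put $\gamma_n=\mu(1-\alpha_n)\beta_n$, and choose $m$ such that (3.6) holds and $\gamma_n\le1$ for all $n\ge m$. Since $P_C$ is nonexpansive and fixes $u$, and $\|\cdot\|^2$ is convex,

$$s_{n+1}^2-\varepsilon\le\alpha_ns_n^2+(1-\alpha_n)\|u_n-u\|^2-\varepsilon\le(1-\gamma_n)(s_n^2-\varepsilon),\qquad n\ge m.$$

Iterating and using $1-\gamma\le e^{-\gamma}$, we obtain

$$s_n^2\le\varepsilon+s_m^2\exp\Big(-\sum_{k=m}^{n-1}\gamma_k\Big),\qquad n>m.$$

By (3.2), $\limsup_n s_n^2\le\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_n\to u$. □

**Remark 3.3** The unprojected scheme (1.2) can leave $C$. Take $H=\mathbb R$, $C=[1,\infty)$, $A=0$, $B=\partial\delta_C$, $T=I$, $F=2I$, $f\equiv1$ and $x_0=1$. Then $x_1=1-(1-\alpha_0)\beta_0$, which lies outside $C$ if $\alpha_0<1$ and $\beta_0>0$.

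Another way to give (1.2) a meaning is to assume that $A$ and $f$ are defined on all of $H$, with the same properties. The conclusion of Theorem 3.2 then holds for (1.2) itself, wherever the iterates lie. Indeed, Lemmas 2.1 and 2.2 apply to $U$ with $H$ in place of $C$. The points $z_n$ and $y_n$ still belong to $C$ because $\operatorname{dom}(B)\subset C$. The proof above thus applies with $P_C$ omitted.

Finally, the condition $\rho<\varsigma$ cannot be relaxed.

**Example 3.4** Let $0<\varsigma\le\rho$. Take $H=C=\mathbb R$, $A=0$, $B=0$, $T=I$, $Fx=\varsigma x$ and $f(x)=\rho x+1$, with any parameters satisfying (C1)-(C3). Then $\Gamma=\mathbb R$, $T$ is $L_2$-Lipschitzian for every $L_2>1$, and $y_n=z_n=x_n$. Both (1.2) and (3.1) reduce to

$$x_{n+1}=x_n+(1-\alpha_n)\beta_n\big((\rho-\varsigma)x_n+1\big).$$

For $x_0=0$, induction gives $x_n\ge\sum_{k<n}(1-\alpha_k)\beta_k$, so $x_n\to\infty$. When $\varsigma\le\rho<1$, these data satisfy the hypotheses of [5, Theorem 3.2] with the printed condition $\rho<\max\{1,\varsigma/2\}$.
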